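\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{prob}{Problem}
\newcommand{\eps}{\varepsilon}
\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{Optimal coverage by unreliable sensors in higher dimensions:\\ a power-law gap for multiple coverings and packings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the placement of $n$ sensors in the $d$-dimensional cube, when each sensor fails independently with probability $p$. We express the least expected covering radius through the least density of a $k$-fold covering of space by unit balls, with $k\approx\log n/\log p^{-1}$. This gives the leading constant in every dimension. Our main result bounds that density: for $d\ge7$, every $k$-fold covering by unit balls has density at least $k+k^{\gamma_d-o(1)}$, and every $k$-fold packing has density at most $k-k^{\gamma_d-o(1)}$. Here $\gamma_d>0$ and $\gamma_d=\frac12-O(\frac{\log d}{d})$, while no exponent above $\frac12-\frac1{2d}$ is possible. The centers are arbitrary. Consequently, the second-order term of the normalized optimal cost, which is bounded on the line, grows as a power of $\log n$ for $d\ge7$.
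\end{abstract}

\section{Introduction}

A network of sensors that may fail has to cover its environment many times over. Frasca, Garin, Gerencs\'er and Hendrickx~\cite{FGGH} studied how to arrange this redundancy on an interval, taking as cost the expected largest distance from a point to the nearest active sensor. They proved that the optimal cost is $\frac{1}{2\log p^{-1}}\frac{\log n}{n}+O(\frac1n)$ and that the equispaced placement achieves it to this accuracy. Their argument uses a convexity that is special to dimension one, and they left open the constant and its optimality in higher dimensions. There, coverage thresholds are known for particular placements, such as unreliable grids~\cite{SSS,KLB} and random points~\cite{Janson,Penrose}.

We will see that optimizing over all placements leads to a classical problem of discrete geometry. If unit balls cover every point of space at least $k$ times, their density is at least $k$. If they cover almost every point at most $k$ times, their density is at most $k$. On the line both bounds are attained, because intervals tile. In higher dimensions one asks how large the gap between density and multiplicity must be.

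For {\em lattice} arrangements, Bolle~\cite{Bolle} showed that the gap is at least of order $k^{1/2-1/(2d)}$ when $d\not\equiv1\pmod 4$. Much less is known for unrestricted arrangements. The planar bounds of G.~Fejes T\'oth~\cite{FT76} give a gap of order $1/k$. Higher dimensions are treated in~\cite{Few,FT79}, constructions in~\cite{Cohn,Groemer}, and the regime of fixed $k$ and growing $d$ in~\cite{ZV}. We know of no published lower bound for the unrestricted gap, in any dimension, that grows as a power of $k$.

The theory of irregularities of distribution gives related estimates. The theorems of Beck and Montgomery~\cite{BC,Mon94} find, for any point set, a ball whose count is far from its expected value. However, they control neither the sign of the error nor the radius of the ball, and a multiple covering prescribes both. Recent single-radius estimates on spheres and projective spaces~\cite{BMS,BGGM} concern the mean square error and so do not control the sign.

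Our first result, Theorem~\ref{th:reduction}, shows that the sensor problem and the multiple covering problem have the same optimal value, after normalization, up to $O(\log\log n)$. This determines the constant asked for in~\cite{FGGH}. Our main result, Theorem~\ref{th:gap}, shows that for $d\ge7$ the gap grows as a power of $k$, for both coverings and packings. The exponent tends to the best possible value $1/2$ as $d$ grows. Our argument gives no lower bound of this kind for $2\le d\le6$.

The idea is to use the surplus of a covering as a positive measure. To each ball we attach a function that oscillates across its boundary. Each of these functions correlates with the surplus, yet they are almost orthogonal with respect to it, and this forces the surplus to be large. The Cauchy--Schwarz step follows the Hal\'asz--Montgomery method for large values of Dirichlet polynomials~\cite{Mon71}. We also use Landau's smoothing argument from lattice point counting and the back-projection formula for the Radon transform. The upper bound in Theorem~\ref{th:gap} is not new: it comes from Beck's random construction~\cite{BC}.

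\subsection*{Paper structure}
The two problems are defined in \S~\ref{sect:def} and related in \S~\ref{sect:reduction}. In \S~\ref{sect:gap} we state the main theorem and prove its lower bound. The upper bound is recalled in \S~\ref{sect:jitter}, and \S~\ref{sect:conclusion} lists open questions. Two computations are deferred to the appendices.

\section{Problem definition}\label{sect:def}

Let $Q=[0,1]^d$ and let $x\in Q^n$ be a placement. Each sensor fails independently with probability $p\in(0,1)$, and $A$ denotes the set of active sensors. Following~\cite{FGGH}, we set
\[
C_0(x_A)=\max_{s\in Q}\min_{j\in A}|s-x_j|,\qquad C(x)=\E\,C_0(x_A),
\]
with the convention $C_0(x_\emptyset)=\sqrt d$.

\begin{prob}[Independent failures]\label{prob:sensors}
For fixed $d$ and $p$, determine $C_n^*=\min_{x\in Q^n}C(x)$ as $n\to\infty$.
\end{prob}

We write $B(a,r)$ for a closed Euclidean ball, $B_r=B(0,r)$, and $\omega$ for the volume of $B_1$. An {\em arrangement} is a locally finite multiset $X\subset\real^d$ of centers of unit balls. Its points are always counted with multiplicity. Let
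\[
N(x)=\#\big(X\cap B(x,1)\big).
\]
The arrangement is a {\em $k$-fold covering} if $N\ge k$ everywhere, and a {\em $k$-fold packing} if $N\le k$ almost everywhere. Its lower and upper densities are the lower and upper limits of $\#(X\cap B_R)/R^d$ as $R\to\infty$.

\begin{prob}[Multiple coverings and packings]\label{prob:multiple}
Let $\theta_k$ be the infimum of the lower densities of $k$-fold coverings, and $\Delta_k$ the supremum of the upper densities of $k$-fold packings. For fixed $d$, determine $\theta_k-k$ and $k-\Delta_k$ as $k\to\infty$.
\end{prob}

We write $U\lesssim V$ or $U=O(V)$ for inequalities up to a constant factor, and $U\lessapprox V$ for $U\le(\log k)^KV$ with a constant $K$. Constants depend only on $d$, and also on $p$ in statements about sensors. The parameters $n$ and $k$ are always assumed large.

\section{Formulation as a multiple covering problem}\label{sect:reduction}

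The next result reduces Problem~\ref{prob:sensors} to Problem~\ref{prob:multiple}.

\begin{theorem}[Multiple covering]\label{th:reduction}
Let $d\ge1$, $p\in(0,1)$ and $k=\lceil\log n/\log p^{-1}\rceil$. Then
\[
n\omega\,(C_n^*)^d=\theta_k+O(\log\log n).
\]
\end{theorem}

\begin{proof}
Comparing volumes and superposing coverings gives
\begin{equation}\label{eq:subadd}
k\le\theta_k\le k\theta_1,\qquad \theta_k\le\theta_{k+j}\le\theta_k+j\theta_1 .
\end{equation}
Let $n_i(r)$ be the least number of balls of radius $r$ that cover $Q$ at least $i$ times. Their centers can be taken in $Q$, since projecting a center onto $Q$ does not increase its distance to any point of $Q$. We have
\begin{equation}\label{eq:cube}
\theta_i\le n_i(r)\,\omega r^d\le(1+2r)^d\theta_i .
\end{equation}
For the first inequality, repeat a covering of $Q$ periodically. For the second, scale a nearly optimal covering of space by $r$ and average the number of its centers over translates of $[-r,1+r]^d$. Let $j=O(\log k)$ be the least integer with $p^j\le k^{-d-3}$.

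{\em Upper bound.} Define $r$ by $n\omega r^d=(1+2r)^d\theta_{k+j}$, so that $r^d$ has order $k/n$. By~\eqref{eq:cube}, some placement $x$ has at least $k+j$ sensors within distance $r$ of every point of $Q$. Take an $(r/k)$-net of $Q$ with $O(nk^{d-1})$ points. Since $p^k\le1/n$, the union bound gives
\[
\Pr\big(C_0(x_A)>r+r/k\big)\lesssim nk^{d-1}p^{k+j}\le k^{-4}.
\]
For $s\in Q$, the ball $B(s,7r)$ contains three disjoint balls of radius $r$ centered in $Q$, and hence at least $3k$ sensors. Thus $\Pr(C_0(x_A)>8r)\lesssim k^{d-1}n^{-2}\lesssim r/k$. It follows that $C(x)\le r(1+O(1/k))$, and~\eqref{eq:subadd} gives the upper bound.

{\em Lower bound.} Let $x$ be any placement and define $r$ by $n\omega r^d=\theta_{k-j}-1$. Call a point of $Q$ deficient if fewer than $k-j$ sensors lie within distance $r$ of it. Choose a maximal set $Z$ of deficient points with mutual distances larger than $2r$. The deficient points can be covered by $5^d|Z|$ balls of radius $r$. Adding $k$ copies of these balls to those around the sensors gives a $(k-j)$-fold covering of $Q$. By~\eqref{eq:cube}, $5^dk|Z|\omega r^d\ge1$, so $|Z|\gtrsim n/k^2$.

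For each $z\in Z$, all sensors in $B(z,r)$ fail with probability at least $p^{k-j-1}\ge k^3/n$. These events are independent, so
\[
\Pr\big(C_0(x_A)\le r\big)\le(1-k^3/n)^{|Z|}\lesssim1/k .
\]
Hence $C(x)\ge r(1-O(1/k))$, and we conclude by~\eqref{eq:subadd}.
\end{proof}

\section{Performance of the optimal arrangement}\label{sect:gap}

For $d\ge7$, put $\ell=\lceil\log_2(d+1)\rceil$ and
\[
\gamma_d=\max\left\{\frac{d^2-7d+2}{3d^2-5d+2},\ \frac12-\frac{\ell}{d+1-2\ell}\right\}.
\]
This exponent is positive, with $\gamma_7=1/57$, and $\gamma_d=\frac12-O(\frac{\log d}{d})$.

\begin{theorem}[Gap between density and multiplicity]\label{th:gap}
For every $d\ge7$,
\begin{equation}\label{eq:lower}
\min\{\theta_k-k,\ k-\Delta_k\}\gtrapprox k^{\gamma_d}.
\end{equation}
For every $d\ge1$,
\begin{equation}\label{eq:upper}
\max\{\theta_k-k,\ k-\Delta_k\}\lesssim k^{\frac12-\frac1{2d}}\sqrt{\log k}.
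\end{equation}
\end{theorem}

Together with Theorem~\ref{th:reduction}, this gives the following answer to Problem~\ref{prob:sensors}.

\begin{corollary}[Optimal cost]\label{cor:cost}
In every dimension, $C_n^*\sim\big(\frac{1}{\omega\log p^{-1}}\frac{\log n}{n}\big)^{1/d}$. For $d\ge7$,
\[
(\log n)^{\gamma_d-o(1)}\le n\omega\,(C_n^*)^d-\frac{\log n}{\log p^{-1}}\le(\log n)^{\frac12-\frac1{2d}+o(1)}.
\]
\end{corollary}

For $d=1$ the middle quantity is bounded~\cite[Theorem~2]{FGGH}. For $d\ge7$, then, no placement reproduces the one-dimensional expansion.

\begin{rem}[Equispaced placement in the plane]
For $d=2$ and square $n$, the square grid has cost $(1+o(1))C_n^*$. Indeed, fix $\eta>0$ and let $n\pi r^2=(1+\eta)k$, with $k$ as in Theorem~\ref{th:reduction}. A disk of radius $r$ centered in $Q$ that meets $i\in\{0,1,2\}$ sides contains at least $2^{-i}(1+\eta/2)k$ sensors. An $(r/k)$-net needs only $n^{2^{-i}+o(1)}$ centers of this kind. The union bound and the tail estimate in the proof of Theorem~\ref{th:reduction} then bound the cost by $(1+o(1))r$.
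\end{rem}

\begin{rem}[Prescribed sign and radius]
Let $d\ge7$, take any $n$ points on the unit torus and any $r<1/2$, and suppose that $D=n\omega r^d$ is large. Then some ball of radius $r$ contains at least $D+D^{\gamma_d-o(1)}$ points, and another contains at most $D-D^{\gamma_d-o(1)}$. To see this, extend the points periodically, rescale, and apply~\eqref{eq:lower} with $k$ equal to the largest or the smallest count.
\end{rem}

We prove~\eqref{eq:lower} in the rest of this section. After localizing in \S~\ref{sect:local}, we show in \S~\ref{sect:means} that each center can be detected from averages of $N$ over spheres. The almost orthogonality estimate is in \S~\ref{sect:orth}. In \S~\ref{sect:iteration} we apply it repeatedly to deal with clusters of centers.

\subsection{A local statement}\label{sect:local}

\begin{proposition}[Local gap]\label{prop:local}
Let $d\ge7$. If $N\ge k$ almost everywhere in $B_6$, or $N\le k$ almost everywhere in $B_6$, then $\int_{B_6}|N-k|\gtrapprox k^{\gamma_d}$.
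\end{proposition}

This implies~\eqref{eq:lower}. Indeed, for a covering of lower density $D$, or a packing of upper density $D$, averaging over $y$ in a large ball gives $\inf_y\int_{B(y,6)}|N-k|\le6^d\omega|D-k|$.

From now on we assume the hypothesis of Proposition~\ref{prop:local}, and we put
\[
f=|N-k|,\qquad \eps=1+\int_{B_6}f,\qquad \beta=\frac{d-1}2 .
\]
It is enough to prove $\eps\gtrapprox k^{\gamma_d}$, so we may assume $\eps\le\sqrt k$. Define a small scale $\tau$ and a size $\Phi$ by
\begin{equation}\label{eq:tau}
\eps=k\tau^{\beta+1},\qquad \Phi=k\tau^\beta=\eps/\tau .
\end{equation}

We have $\omega\,\#(X\cap B_5)\le\int_{B_6}N\lesssim k$ and $\omega\,\#(X\cap B_2)\ge\int_{B_1}N\ge\omega k-\eps$. We can therefore fix a submultiset $Y_1\subset X\cap B_2$ of diameter at most $1$ with $|Y_1|\gtrsim k$. All test functions below are supported in $B_4$, where only centers in $B_5$ affect $N$. Sums over $c$ range over these centers, and we set
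\[
\nu_a(r)=\#\big(X\cap B_5\cap B(a,r)\big).
\]
For $a\in Y_1$ we have $1\le\nu_a(r)\lesssim k$, and $|a-c|\le7$ for all $c$.

Let $q$ be the largest odd integer smaller than $d$, so that $\beta<q<d$. A {\em profile} is a smooth function with compact support in $(-1,1)$ that is orthogonal to all polynomials of degree less than $q$.

\subsection{Spherical means}\label{sect:means}

Let $F_j(u)$ be the normalized measure of the cap $\{\vartheta\in S^j:\vartheta_1\ge u\}$, for $u\in\real$. Its smoothness increases with the dimension.

\begin{lemma}\label{lem:cap}
Let $j\in\{d-2,d-1\}$ and $0<\eta\le1$. Let $U,W$ be smooth on $[-1,1]$, with $W=O(1)$ and $|U^{(i)}|+|W^{(i)}|\lesssim\eta^i$ for $1\le i\le d$. Then $W\cdot F_j(U)$ is uniformly within $O(\eta^{j/2})$ of a polynomial of degree less than $j/2$.
\end{lemma}

\begin{proof}
The derivative $F_j'(u)$ is a constant multiple of $(1-u^2)_+^{j/2-1}$. So $F_j$ has $l=\lceil j/2\rceil-1$ bounded derivatives, and the last one is H\"older continuous with exponent $j/2-l\in\{\frac12,1\}$. The same holds, with uniform bounds, for $t\mapsto W(t/\eta)F_j(U(t/\eta))$ on $[-\eta,\eta]$. Taylor's formula gives the claim.
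\end{proof}

For $a\in Y_1$ and $|s|\le1/4$, let $M_a(s)$ be the average of $N$ over the sphere $|x-a|^2=1+s$. Since $N-k$ has constant sign, $|M_a(s)-k|$ is the average of $f$ over this sphere for almost every $s$. In particular,
\begin{equation}\label{eq:L1}
\int_{-1/4}^{1/4}|M_a(s)-k|\,ds\lesssim\eps .
\end{equation}
Adding the contributions of the individual balls, we get
\[
M_a(s)=\sum_c\Theta(|a-c|,s),\qquad
\Theta(\rho,s)=F_{d-1}\Big(\frac{s+\rho^2}{2\rho\sqrt{1+s}}\Big),
\]
where $\Theta(0,s)$ is the indicator of $s\le0$. The $s$-derivatives of the argument of $F_{d-1}$ are $O(1/\rho)$. By Lemma~\ref{lem:cap}, on every subinterval of $[-\frac14,\frac14]$ of length $2\delta$,
\begin{equation}\label{eq:poly}
\Theta(\rho,\cdot)=\text{(a polynomial of degree less than $q$)}+O\big(\min\{1,\delta/\rho\}^\beta\big).
\end{equation}

Thus distant centers contribute smoothly to $M_a$, whereas $a$ and its close neighbors produce a jump. We look for this jump at a scale adapted to $a$. For $\Lambda>0$, let $\delta_a(\Lambda)$ be the largest $\delta\in2^{\mathbb Z}$ with $\nu_a(\delta)\ge\Lambda\delta^\beta$. It exists because $1\le\nu_a\lesssim k$. By maximality,
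\begin{equation}\label{eq:stop}
\nu_a(r)\le\Lambda\big(2\max\{r,\delta_a(\Lambda)\}\big)^\beta\qquad\text{for all }r>0 .
\end{equation}
The next lemma is proved in Appendix~\ref{ap:signal}.

\begin{lemma}\label{lem:signal}
There are a profile $h$ and a constant $K_0$, depending only on $d$, with the following property. If $a\in Y_1$, $\Lambda\ge K_0k$ and $\delta=\delta_a(\Lambda)$, then $\delta\le1/8$ and
\[
\int h(u)M_a(\delta u)\,du\gtrsim\Lambda\delta^\beta .
\]
\end{lemma}

We fix this $h$, and denote the last integral by $S_a(\delta)$ for any $\delta\le1/8$. A first consequence is a bound on clusters and on the spherical means.

\begin{lemma}\label{lem:apriori}
For all $a\in Y_1$, $r>0$ and $|s|\le1/8$,
\[
\nu_a(r)\lesssim\Phi\max\{1,r/\tau\}^\beta,\qquad |M_a(s)-k|\lessapprox\Phi .
\]
\end{lemma}

\begin{proof}
Let $\delta=\delta_a(K_0k)$. Since $\int h=0$, Lemma~\ref{lem:signal} and~\eqref{eq:L1} give $k\delta^\beta\lesssim S_a(\delta)\lesssim\eps/\delta$. Hence $\delta\lesssim\tau$, and the first claim follows from~\eqref{eq:stop}.

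Fix a bounded function $w$ on $[-1,1]$ such that $\int wP=P(0)$ for all polynomials $P$ of degree less than $q$. By~\eqref{eq:poly},
\[
\Big|M_a(s)-\int w(u)M_a(s+\tau u)\,du\Big|\lesssim\sum_c\min\Big\{1,\frac{\tau}{|a-c|}\Big\}^\beta\lesssim\Phi\log k,
\]
because, by the first claim, the range $|a-c|\le\tau$ and each dyadic range above it contribute $O(\Phi)$. By~\eqref{eq:L1}, the integral equals $k+O(\eps/\tau)=k+O(\Phi)$.
\end{proof}

\subsection{Almost orthogonality}\label{sect:orth}

For $0<\delta\le1/8$ and $a\in Y_1$, define
\[
g_a(x)=|x-a|^{2-d}\,h\Big(\frac{|x-a|^2-1}{\delta}\Big).
\]
This is a bounded function supported in a thin shell. Polar coordinates give
\begin{equation}\label{eq:corr}
\int(N-k)g_a=\tfrac12d\omega\,\delta\,S_a(\delta).
\end{equation}
The product $g_ag_b$ is supported near a sphere of dimension $d-2$. The curvature of that sphere prevents any third ball from correlating with the product. The next lemma, proved in Appendix~\ref{ap:three}, makes this precise.

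\begin{lemma}\label{lem:three}
Let $a,b\in Y_1$ with $r=|a-b|\ge8\delta$. Let $c\in B_5$ and $\rho=\max\{|c-a|,|c-b|\}$. Then
\[
\Big|\int_{\real^d}g_ag_b\Big|\lesssim\frac{\delta^2}{r}\Big(\frac\delta r\Big)^{\frac d2-1},\qquad
\Big|\int_{B(c,1)}g_ag_b\Big|\lesssim\frac{\delta^2}{r}\min\Big\{1,\frac{\delta}{r\rho}\Big\}^{\frac d2-1}.
\]
\end{lemma}

For $m>0$ and $0<\sigma\le1$, we say that $Y\subset Y_1$ is {\em $(m,\sigma)$-spread} if
\[
\nu_a(r)\lessapprox m\max\{1,r/\sigma\}^\beta\qquad\text{for all }a\in Y,\ r>0 .
\]
Note that $\nu_a$ counts all centers, including those outside $Y$. By Lemma~\ref{lem:apriori}, $Y_1$ is $(\Phi,\tau)$-spread.

\begin{lemma}\label{lem:large}
Let $Y$ be both $(m,\sigma)$-spread and $(\bar m,\bar\sigma)$-spread, and suppose that $\bar\Lambda:=\bar m\bar\sigma^{-\beta}\ge k$. For $0<\delta\le1/8$,
\[
\sum_{a\in Y}S_a(\delta)^2\lessapprox\frac\eps\delta\Big(m\Phi+\bar m^2+m\bar\Lambda\,(\delta/\sigma)^{d/2}\Big).
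\]
\end{lemma}

\begin{proof}
Let $\Sigma$ be the left-hand side, $g=\sum_{a\in Y}S_a(\delta)g_a$, and $I_{ab}=\int fg_ag_b$. By~\eqref{eq:corr}, $\delta\Sigma\lesssim\int f|g|$. The Cauchy--Schwarz inequality for the measure $f\,dx$ gives
\begin{equation}\label{eq:HM}
\delta^2\Sigma^2\lesssim\eps\int fg^2=\eps\sum_{a,b\in Y}S_a(\delta)S_b(\delta)I_{ab}\le\eps\,\Sigma\,\max_{a\in Y}\sum_{b\in Y}|I_{ab}| .
\end{equation}

We bound $I_{ab}$ in two ways. First, integrating $f$ over the support of $g_a$ and using Lemma~\ref{lem:apriori}, we always have
\begin{equation}\label{eq:near}
|I_{ab}|\lessapprox\delta\Phi .
\end{equation}
Secondly, let $r=|a-b|\ge8\delta$. Since $N-k$ has constant sign,
\[
\pm I_{ab}=\sum_c\int_{B(c,1)}g_ag_b-k\int g_ag_b ,
\]
and we apply Lemma~\ref{lem:three} to each term. Centers $c$ with $\rho\le\bar\sigma$ exist only if $r\le2\bar\sigma$, and their number is $\lessapprox\bar m$. For $\bar\sigma\le t\le7$, the number of centers with $t<\rho\le2t$ is $\lessapprox\bar\Lambda t^\beta$. As $\beta-(\frac d2-1)=\frac12$, they contribute $\lessapprox\delta\bar\Lambda(\delta/r)^{d/2}t^{1/2}$. Summing over $t=\bar\sigma,2\bar\sigma,\dots$ and using $k\le\bar\Lambda$, we obtain
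\begin{equation}\label{eq:far}
|I_{ab}|\lessapprox\delta\bar m\,\mathbf 1_{\{r\le2\bar\sigma\}}+\delta\bar\Lambda\,(\delta/r)^{d/2}.
\end{equation}

Now fix $a$ and let $r_0=\max\{\sigma,8\delta\}$. By~\eqref{eq:near}, the points $b$ with $|a-b|\le r_0$ contribute $\lessapprox\delta m\Phi(r_0/\sigma)^\beta$ to $\sum_b|I_{ab}|$. If $r_0=\sigma$, this is $\delta m\Phi$. Otherwise it is $O(\delta m\bar\Lambda(\delta/\sigma)^{d/2})$, because $\Phi\le k\le\bar\Lambda$.

For the other points $b$ we use~\eqref{eq:far}. Its first term sums to $\lessapprox\delta\bar m^2$. Since $\beta<d/2$, its second term sums to
\[
\lessapprox\delta\bar\Lambda\sum_{i\ge0}m\,2^{i\beta}\Big(\frac{\delta}{2^i\sigma}\Big)^{d/2}\lesssim\delta m\bar\Lambda\,(\delta/\sigma)^{d/2}.
\]
Inserting these bounds in~\eqref{eq:HM} proves the lemma.
\end{proof}

\subsection{Removal of clusters and proof of Proposition~\ref{prop:local}}\label{sect:iteration}

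By Lemma~\ref{lem:signal}, a cluster at $a$ makes $S_a$ large. By Lemma~\ref{lem:large}, this can happen for few points $a$. We can therefore pass to a subset that is spread at a finer scale.

\begin{lemma}\label{lem:refine}
In the setting of Lemma~\ref{lem:large}, suppose that $|Y|\gtrsim k$. Let $0<\sigma'\le1$ and $m'=\sqrt{\eps\Phi m/(k\sigma')}$, and assume that
\[
\text{\rm(a) }\ \bar m^2\lessapprox m\Phi,\qquad
\text{\rm(b) }\ \bar\Lambda(\sigma'/\sigma)^{d/2}\le\Phi,\qquad
\text{\rm(c) }\ m'\ge k(\sigma')^\beta .
\]
Then $Y$ has an $(m',\sigma')$-spread subset with at least $|Y|/2$ elements.
\end{lemma}

\begin{proof}
Let $\Lambda=\lambda m'(\sigma')^{-\beta}$, with $\lambda\ge K_0$ to be chosen. By (c), Lemma~\ref{lem:signal} applies. For $\sigma'\le\delta\le1/8$, conditions (a) and (b) turn Lemma~\ref{lem:large} into
\[
\sum_{a\in Y}S_a(\delta)^2\lessapprox\frac{\eps m\Phi}{\delta}\Big(\frac\delta{\sigma'}\Big)^{d/2}=k(m')^2\Big(\frac\delta{\sigma'}\Big)^{d/2-1}.
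\]
A point with $\delta_a(\Lambda)=\delta$ has $S_a(\delta)^2\gtrsim\lambda^2(m')^2(\delta/\sigma')^{d-1}$. The number of such points in $Y$ is therefore $\lessapprox k\lambda^{-2}(\sigma'/\delta)^{d/2}$. Summing over dyadic $\delta$, the number of points with $\delta_a(\Lambda)\ge\sigma'$ is $\lessapprox k\lambda^{-2}$, uniformly in $\lambda$. This is at most $|Y|/2$ if $\lambda$ is a sufficiently large fixed power of $\log k$. By~\eqref{eq:stop}, the remaining points form an $(m',\sigma')$-spread set.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Put $m_j=k\tau^{e_j}$ and $\sigma_j=\tau^{t_j}$, where
\[
t_1=1,\quad e_1=\beta,\qquad t_{j+1}=2j-\frac1d,\quad e_{j+1}=\frac{d+e_j-t_{j+1}}2 .
\]
By~\eqref{eq:tau} we have $\eps\Phi/k=k\tau^d$, so $m_{j+1}=\sqrt{\eps\Phi m_j/(k\sigma_{j+1})}$. We construct sets $Y_1\supset Y_2\supset\cdots$ such that $|Y_j|\gtrsim k$ and $Y_j$ is $(m_j,\sigma_j)$-spread. There will be fewer than $\ell$ steps, so all constants and powers of $\log k$ depend only on $d$. Since $\nu_a\ge1$, the existence of $Y_j$ implies
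\begin{equation}\label{eq:atom}
m_j=k\tau^{e_j}\gtrapprox1 .
\end{equation}
Note also that, by~\eqref{eq:tau}, for any fixed $e>0$,
\begin{equation}\label{eq:convert}
k\tau^e\gtrapprox1\quad\Longrightarrow\quad\eps\gtrapprox k^{1-\frac{d+1}{2e}} .
\end{equation}

{\em First step.} Apply Lemma~\ref{lem:refine} to $Y_1$ with $(m,\sigma)=(\bar m,\bar\sigma)=(\Phi,\tau)$ and $\sigma'=\sigma_2$. Then $\bar\Lambda=k$, and (a) and (b) hold with equality. Condition (c) holds because
\[
e_2=\frac{3d^2-5d+2}{4d}\le\frac{4d^2-6d+2}{4d}=\beta t_2 .
\]
We obtain $Y_2$. Now~\eqref{eq:atom} and~\eqref{eq:convert} give the first exponent in the definition of $\gamma_d$.

{\em Further steps.} We have $0<d+1-2\ell\le d-2$ for $d\ge7$. By~\eqref{eq:convert}, the second exponent follows once we show
\begin{equation}\label{eq:goal}
k\tau^{d+1-2\ell}\gtrapprox1 .
\end{equation}
This is immediate if $k\tau^{d-2}>1$, so assume $k\tau^{d-2}\le1$. For $2\le j<\ell$, apply Lemma~\ref{lem:refine} to $Y_j$ with
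\[
(m,\sigma)=(m_j,\sigma_j),\qquad(\bar m,\bar\sigma)=(m_2,\sigma_2),\qquad\sigma'=\sigma_{j+1}=\tau^2\sigma_j .
\]
We have $\bar\Lambda\ge k$ because $e_2\le\beta t_2$. The three conditions hold as follows.
\begin{itemize}
\item[(a)] We have $m_2^2=\Phi\,k\tau^{d-t_2}\le\Phi\lessapprox m_j\Phi$, by~\eqref{eq:atom}.
\item[(b)] We have $\bar\Lambda\tau^d=k\tau^{e_2+d-\beta t_2}\le\Phi$, since $e_2\ge\beta$ and $\beta t_2\le d$.
\item[(c)] By induction $e_{j+1}<d$, and $d\le3\beta\le\beta t_{j+1}$.
\end{itemize}
We thus reach $Y_\ell$. Since $d-e_1=(d+1)/2$ and $d-e_{j+1}\le\frac12(d-e_j)+j$, induction gives
\[
d-e_j\le(d+1)2^{-j}+2j-2 .
\]
Hence $e_\ell\ge d+1-2\ell$, and~\eqref{eq:atom} implies~\eqref{eq:goal}.
\end{proof}

\section{Performance of a jittered arrangement}\label{sect:jitter}

For completeness we prove~\eqref{eq:upper}, following Beck~\cite{BC}. Every large $D$ can be written as $\omega(m/T)^d$ with an integer $m$ and $T\in[4,5]$. Divide the torus $(\real/T\mathbb Z)^d$ into $m^d$ equal cubes and choose independently one uniform point in each. The periodic extension is an arrangement of density $D$.

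The boundary of a ball of radius at most $3/2$ meets $O(m^{d-1})$ cubes, and only these cubes contribute randomly to its count. By Hoeffding's inequality, for any fixed $K$ the count is within $O(\sqrt{m^{d-1}\log m})$ of its mean with probability at least $1-m^{-K}$. Apply this to the polynomially many balls with radii $1\pm m^{-d}$ and centers in an $m^{-d}$-net. Their mean counts are $D+O(1)$, and every unit ball lies between two of them. So some outcome satisfies
\[
\sup_x|N(x)-D|\lesssim D^{\frac12-\frac1{2d}}\sqrt{\log D}.
\]
Taking $D=k\pm K_1k^{1/2-1/(2d)}\sqrt{\log k}$ with a large constant $K_1$ gives a $k$-fold covering and a $k$-fold packing, respectively. This completes the proof of Theorem~\ref{th:gap}.

\section{Conclusion}\label{sect:conclusion}

We have shown that placing unreliable sensors optimally amounts to finding a thin covering of multiplicity about $\log n/\log p^{-1}$. Volume alone determines the leading term of the cost. For $d\ge7$ the next term comes from the fact that balls cannot cover space evenly: every arrangement, however irregular, loses a power of the multiplicity, and in high dimensions this power is close to a square root.

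Two questions remain open. The first is whether a power bound holds for $2\le d\le6$, which includes the dimensions of physical sensor networks. Our proof of~\eqref{eq:far} uses the worst case of Lemma~\ref{lem:three} for every third ball. One could try to lower the dimension by counting the balls that are nearly tangent to the intersection of two given spheres. In the plane Lemma~\ref{lem:three} gives no decay, so another idea seems necessary. The second question is the exact exponent, which we have placed between $\frac12-O(\frac{\log d}{d})$ and $\frac12-\frac1{2d}$. The factor $\log d$ comes from the number of steps used to remove clusters.

\appendix

\section{Proof of Lemma~\ref{lem:signal}}\label{ap:signal}

We first choose $h$ so that all close neighbors of $a$ contribute with the same sign. Let $\varphi$ be a smooth radial probability density on $\real^d$ supported in $B_{1/2}$, and let $\psi$ be its one-dimensional marginal. Set
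\[
H=(-1)^{(q-1)/2}\psi^{(q-1)},\qquad h=H' .
\]
Integration by parts shows that $h$ is a profile.

Let $\vartheta$ be uniform on $S^{d-1}$, and let $Z$ be independent of it with density $\varphi$. Compute the density of $(Z-z)\cdot\vartheta$ at zero in two ways, by conditioning on $\vartheta$ or on $Z$. This gives the back-projection formula
\[
\E\,\psi(z\cdot\vartheta)=K_2\,(\varphi*|\cdot|^{-1})(z),\qquad K_2>0 .
\]
For $0<i<d-2$ we have $-\Delta|z|^{-i}=i(d-2-i)|z|^{-i-2}$ in the sense of distributions. Since $q<d$, applying $(-\Delta)^{(q-1)/2}$ yields
\[
\E\,H(z\cdot\vartheta)=K_3\,(\varphi*|\cdot|^{-q})(z),\qquad K_3>0 .
\]
Therefore the function
\[
G(y)=\E\,H(2y\vartheta_1)
\]
is continuous and strictly positive on $[0,\infty)$. For $y>0$ it equals $\int h(u)F_{d-1}(\frac u{2y})\,du$.

Now let $\delta=\delta_a(\Lambda)$ and $m=\nu_a(\delta)\ge\Lambda\delta^\beta$. Since $m\lesssim k$, we have $\delta\lesssim K_0^{-1/\beta}$, so $\delta$ is as small as we wish once $K_0$ is large. By~\eqref{eq:stop},
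\begin{equation}\label{eq:growth}
\nu_a(y\delta)\le(2y)^\beta m\qquad\text{for }y\ge1 .
\end{equation}
A center at distance $y\delta>0$ from $a$ contributes to $S_a(\delta)$ the amount
\[
G_\delta(y)=\int h(u)F_{d-1}(U(u))\,du,\qquad U(u)=\frac{u/(2y)+\delta y/2}{\sqrt{1+\delta u}},
\]
and a center at $a$ contributes $G_\delta(0):=H(0)=G(0)$. Fix $T\ge4$ and consider three ranges.

{\em The range $y\le T$.} The function $F_{d-1}$ is Lipschitz, and it is constant on each side of $[-1,1]$. Hence $G_\delta\to G$ uniformly on $[0,T]$ as $\delta\to0$. For small $\delta$ we get $G_\delta\ge G/2>0$ there. This range thus contributes at least $\alpha m$, where $\alpha=\frac12\min_{[0,1]}G$ does not depend on $T$.

{\em The range $T<y\le1/\delta$.} Here $|U|\le3/4$ and $|U^{(i)}|\lesssim y^{-i}$ for $1\le i\le q$. As $F_{d-1}$ is smooth on $[-\frac34,\frac34]$, Taylor's formula gives $|G_\delta(y)|\lesssim y^{-q}$. By~\eqref{eq:growth} and $q>\beta$, this range contributes $O(mT^{\beta-q})$.

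{\em The range $y>1/\delta$.} By~\eqref{eq:poly}, each center contributes $O(\delta^\beta)$. The total is $O(k\delta^\beta)=O(m/K_0)$.

Choosing first $T$ and then $K_0$ large, we obtain $\delta\le1/8$ and $S_a(\delta)\ge\alpha m/2\ge\alpha\Lambda\delta^\beta/2$. \qed

\section{Proof of Lemma~\ref{lem:three}}\label{ap:three}

By symmetry, assume $\rho_0:=|c-a|\le|c-b|=\rho$. Recall that $8\delta\le r\le1$ and $\rho\le7$. Let $e=(b-a)/r$. On the support of $g_ag_b$, define $u,v\in[-1,1]$ by
\[
|x-a|^2=1+\delta u,\qquad|x-b|^2=1+\delta v .
\]
Then $x=a+\xi e+R\vartheta$, where $\vartheta$ lies in the unit sphere $S^{d-2}$ of $e^\perp$ and
\[
\xi=\frac r2+\frac{\delta(u-v)}{2r},\qquad R=\sqrt{1+\delta u-\xi^2}.
\]
On the whole square $[-1,1]^2$ we have $|\xi|\le5/8$ and $2/3\le R\le3/2$. The Jacobian of $(\xi,R)\mapsto(\delta u,\delta v)$ is $4rR$, so
\[
g_ag_b\,dx=\frac{\delta^2}{r}\,W(u,v)\,h(u)h(v)\,du\,dv\,d\vartheta .
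\]
Here $d\vartheta$ is the normalized measure, and $W$ is a constant multiple of $R^{d-3}((1+\delta u)(1+\delta v))^{1-d/2}$. The function $W$ is bounded, and the derivatives of order $i\ge1$ of $\xi$, $R$ and $W$ in $(u,v)$ are $O((\delta/r)^i)$.

Expanding $W$ in $v$ and using the vanishing moments of $h$ gives $|\int g_ag_b|\lesssim\frac{\delta^2}r(\delta/r)^q$. This implies the first claim.

For the second claim, put $\eta=\delta/(r\rho)$, so that $\delta/r\le7\eta$. The bound $O(\delta^2/r)$ is immediate. We may therefore assume that $\eta$ is below a small constant, and we must show that
\begin{equation}\label{eq:triple}
\iiint\mathbf 1_{B(c,1)}(x)\,W(u,v)\,h(u)h(v)\,du\,dv\,d\vartheta=O(\eta^{d/2-1}).
\end{equation}

{\em Case 1: $\rho_0\le8\delta/r$.} Then $\rho\le r+\rho_0\le r+8\eta\rho$, so $\rho\le2r$ and $\rho_0/r\le16\eta$. Fix $\vartheta$. The condition $x\in B(c,1)$ reads
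\[
u+E(u,v)\le0,\qquad E=\frac{\rho_0^2-2(x-a)\cdot(c-a)}{\delta}.
\]
The derivatives of $E$ of order $i\ge1$ are $O\big(\frac{\rho_0}{r}(\frac\delta r)^{i-1}\big)=O(\eta^i)$. In particular $\partial_u(u+E)\ge1/2$. By implicit differentiation, the zero $u^*(v)$ of $u+E$ has $i$th derivative $O(\eta^i)$ wherever it lies in $(-1,1)$. Near any other $v$, the sign of $u+E$ is constant on the support of $h$. Hence
\[
J(v)=\int\mathbf 1_{\{u+E\le0\}}W(u,v)h(u)\,du
\]
is smooth, with $J^{(q)}=O(\eta^q)$. It follows that $\int Jh=O(\eta^q)$, uniformly in $\vartheta$, which gives~\eqref{eq:triple}.

{\em Case 2: $\rho_0>8\delta/r$.} Write $c=a+\zeta e+z$ with $z\perp e$, and put $\kappa=|z|$ and $P=(c-a)\cdot(c-b)$. Expanding the square gives
\[
|x-c|^2-1=L-2R\,\vartheta\cdot z,\qquad L=P+\frac\delta r\big((r-\zeta)u+\zeta v\big).
\]
Since $|r-\zeta|\le\rho$ and $|\zeta|\le\rho_0\le\rho$, we have $|L-P|\le2\delta\rho/r\le\rho_0\rho/4$. The triangle $abc$ has area $r\kappa/2$, so
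\[
P^2+r^2\kappa^2=\rho_0^2\rho^2 .
\]

Suppose first that $\kappa\le\rho_0\rho/6$. Then $|P|>\frac34\rho_0\rho$, so $L$ has the sign of $P$ and $|L|>\rho_0\rho/2\ge2R\kappa$. The support of $g_ag_b$ thus lies entirely inside or entirely outside $B(c,1)$, and~\eqref{eq:triple} follows from the first claim.

Suppose finally that $\kappa>\rho_0\rho/6$. Integration over $\vartheta$ replaces the indicator in~\eqref{eq:triple} by $F_{d-2}(U)$, where $U=L/(2R\kappa)$. The function $L$ is affine in $v$, with $|L|\lesssim\kappa$ and $|\partial_vL|\le\delta\rho_0/r\le6\eta\kappa$. Therefore $\partial_v^iU=O(\eta^i)$ for $i\ge1$. By Lemma~\ref{lem:cap}, for each $u$ the function $v\mapsto W\,F_{d-2}(U)$ is within $O(\eta^{d/2-1})$ of a polynomial of degree less than $q$. Integrating against $h(v)$, and then against $h(u)$, proves~\eqref{eq:triple}. \qed

\end{document}
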